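# A Polynomial-Size LP Relaxation with Integrality Gap at Most Three for Subset Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Subset Feedback Vertex Set problem (Subset-FVS) we are given an undirected graph with non-negative node weights and a set of terminals, and we must delete a lightest set of nodes that meets every cycle through a terminal. Subset-FES is the same problem with edge deletions. The best published approximation ratio for Subset-FVS is 8. Chekuri and Madan gave polynomial-size LP relaxations with integrality gap at most 13 for both problems.

We give a polynomial-size relaxation whose integrality gap is at most 3 for Subset-FVS and at most 2 for Subset-FES. For every fixed $\varepsilon>0$ it yields a deterministic polynomial-time $(3+\varepsilon)$-approximation for weighted Subset-FVS.

## 1 Introduction

A feedback set of an undirected graph is a set of nodes or edges that meets every cycle. In the subset versions, only the cycles through given terminals have to be met.

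**Subset-FVS:** Given an undirected graph with non-negative node weights and a set of terminals, find a minimum-weight set of nodes that meets every cycle containing a terminal.

**Subset-FES:** The same problem, with edges weighted and deleted instead of nodes.

Subset-FVS contains both Feedback Vertex Set (FVS) and node-weighted multiway cut. Subset-FES has a 2-approximation [6] and Subset-FVS has an 8-approximation [7], which the recent paper [3] still records as the best known. Chekuri and Madan [4] found polynomial-size relaxations of both problems with integrality gap at most 13. We prove the following.

**Theorem 1.1.** *Subset-FVS has a polynomial-size integer programming formulation whose LP relaxation has integrality gap at most 3. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a solution of weight at most $3+\varepsilon$ times the LP value. For Subset-FES the same formulation has gap at most 2, with polynomial-time rounding.*

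The exponent in the running time depends on $\varepsilon$.

### 1.1 The idea for the relaxation and the rounding

We keep the labels of [4], which record the way to the root in the forest left by a solution. We add arborescence constraints on the labels, and we charge a node for the $\ell_1$-diameter of the labels around it. The level sets of the labels then form a fractional family of cuts.

The rounding re-optimizes over such families and deletes any node that is paid for in full. When there is none, the optimal cuts form a tree. Each input node occupies a subtree of small diameter, and the dual solution spreads the node's weight over longest paths of that subtree.

We then cut $\mu$ edges of the tree, one per independent cycle. In suitable units, the longest paths that are cut cost $2\mu$. A subtree can also be hit away from its longest path. We charge this to branch points of the tree, of which there are about $2\mu$. The main work is to place the cuts so that half of the branch points are never charged.

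### 1.2 Other related work

FVS has a 2-approximation [1]. The relaxation of [4] has gap at most 2 for FVS [2], and an iterative rounding 2-approximation for FVS is given in [3].

Several of our tools are borrowed. The arborescence constraints and the greedy algorithm for supermodular functions are due to Edmonds [5]. Selecting cuts greedily from a Gomory–Hu tree [8] follows Saran and Vazirani [13], and deleting and re-solving follows Jain [11]. The duality between node-capacitated flows and subtrees of a tree was developed by Hirai [10].

### 1.3 Organization

Section 2 gives the relaxation and treats Subset-FES. Section 3 treats Subset-FVS.

## 2 LP-relaxation based approximation for Subset-FES

Both problems are cases of the following one. We are given a set $V$ of *points*, weighted *hyperedges* $h\subseteq V$, and a nonempty matching $S$ on $V$, whose edges we call *links*. For a partition $\mathcal K$ of $V$, let $S/\mathcal K$ be the multigraph that the links form on the parts. Deleting a set of hyperedges is *feasible* if $S/\mathcal K$ is a forest, where $\mathcal K$ consists of the connected components of the remaining hyperedges.

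For Subset-FVS, subdivide each edge at a terminal by two points joined by a link, and subdivide every other edge by one point. Each original node becomes the hyperedge of the points adjacent to it.

For Subset-FES, replace each edge at a terminal by a path of three edges, with a link in the middle and the original weight on the other two. All edges other than links become hyperedges of size two.

In both cases, feasibility says that no link lies on a cycle. We discard hyperedges with fewer than two points.

### 2.1 LP formulation

For $U\subseteq S$, let $V(U)$ be the set of ends of the links in $U$. There are non-negative variables $z(h)$, and $x(v,t)$ for $v\in V$ and $t\in V(S)$.

$$
\begin{array}{ll}
\min\ \sum_h w(h)z(h) & \textbf{(Link-Rel)}\\[2pt]
\sum_t x(v,t)\le 1 & v\in V\\[2pt]
x(a,a)+x(b,b)=1 & ab\in S\\[2pt]
\sum_t |x(u,t)-x(v,t)|\le 2z(h) & u,v\in h\\[2pt]
\sum_{t\in V(U)}\bigl(1-\sum_{t'\in V(U)}x(t,t')\bigr)\ge 1\quad & \emptyset\ne U\subseteq S
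\end{array}
$$

Given a feasible deletion, root each tree of $S/\mathcal K$. Label each non-root part by the end of its parent link that lies in it. This satisfies all constraints. For the last one, consider the upper end of a link of $U$ nearest to a root.

The last family has a compact form. Take a digraph on $S$ and a sink. Give the arc from link $i$ to link $j$ capacity $\sum_{t\in i,\,t'\in j}x(t,t')$, and give the arc from $i$ to the sink capacity $\sum_{t\in i}(1-\sum_{t'}x(t,t'))$. The constraints say that each link can send a unit flow to the sink. So Link-Rel has polynomial size. We write $\mathrm{LP}$ for its value.

### 2.2 Rounding scheme and analysis

Let $\mu$ denote the cyclomatic number: edges minus vertices plus components. A cut of $V$ *splits* $\mathcal K$ if it separates two points of one part. Let $y^x$ be the weighting of cuts given by the sets $\{v:x(v,t)>\theta\}$, over all $t$ and with Lebesgue measure on $\theta\in[0,1]$. The cuts separating $u$ from $v$ have total weight $\sum_t|x(u,t)-x(v,t)|$.

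**Lemma 2.1.** *For every partition $\mathcal K$, the cuts that split $\mathcal K$ have $y^x$-weight at least $\mu(S/\mathcal K)$.*

**Proof:** Take a block of $S/\mathcal K$ with link set $U$, $n$ parts, and $\mu=|U|-n+1\ge1$. Its degrees are at most $\mu+1$, since it is a loop or stays connected when a vertex is removed.

For $t\in V(U)$ in part $K$, put $m_t=\min_{v\in K}x(v,t)$ and $\sigma_t=x(t,t)-m_t$. Label $t$ contributes at least $\sigma_t$ to the splitting cuts. Let $m_K=\sum_{t\in K\cap V(U)}m_t\le1$ and $\sigma=\sum_t\sigma_t=|U|-\sum_Km_K$. Since $\sum_{t'\in V(U)}x(t,t')\ge m_K+\sigma_t$, the last constraint gives
$$1\le(\mu+1)\sum_K(1-m_K)-\sigma=(\mu+1)(1-\mu+\sigma)-\sigma .$$
Hence $\sigma\ge\mu$. Now sum over the blocks. $\square$

In particular, an integral $z$ describes a feasible deletion, because no level set splits the remaining components.

Let $g$ be a function on multigraphs that sums, over the components, a function of their cyclomatic numbers. Assume that $g$ vanishes on forests and is monotone and supermodular in the edge set. Identifying two vertices changes $g$ exactly as adding an edge between them does. So $g(S/\mathcal K)$ can only grow when $\mathcal K$ is coarsened.

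Let $Y_g$ be the set of weightings $y\ge0$ of cuts in which, for every $\mathcal K$, the cuts splitting $\mathcal K$ have weight at least $g(S/\mathcal K)$. For capacities $f\ge0$ on pairs of points, let $\mathcal K_s$ be the partition into classes of points that no cut of capacity less than $s$ separates.

**Lemma 2.2.** *We have $\min_{y\in Y_g}\sum_W y_Wf(\delta(W))=\int_0^\infty g(S/\mathcal K_s)\,ds$, and a minimizer can be found in polynomial time.*

**Proof:** The objective equals $\int y(\{W:f(\delta(W))\ge s\})\,ds$, and every cut splitting $\mathcal K_s$ has capacity at least $s$. This gives the lower bound.

Take a Gomory–Hu tree [8], that is, a tree on $V$ whose fundamental cuts include a minimum cut for every pair. Add its edges to $S$ in order of decreasing capacity, and give each edge's cut the resulting increase in $g$ as its weight. This $y$ attains the bound.

By supermodularity, $y(F)\ge g(F\cup S)$ for every set $F$ of tree edges. If $F$ consists of the edges whose cuts split $\mathcal K$, then each part lies in one component of $F$, so $g(F\cup S)\ge g(S/\mathcal K)$. Hence $y\in Y_g$. $\square$

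**Proof of Theorem 1.1 for Subset-FES:** Take $g=\mu$ and $f=w$. The minimizer above is the indicator of a set of tree edges whose removal makes the union of the tree and $S$ acyclic. Deleting the edges of their cuts is feasible. Since $y^x\in Y_\mu$, this costs at most $2\,\mathrm{LP}$. $\square$

## 3 LP-relaxation based approximation for Subset-FVS

### 3.1 An auxiliary LP formulation

Fix rationals $3<\alpha\le4$ and $\eta>0$. From now on, $g$ gives a component of cyclomatic number $\mu$ the value $0$ if $\mu=0$, the value $2$ if $\mu=1$, and the value $\alpha\mu-2$ otherwise.

An edge added inside a component with $\mu=0$, $\mu=1$ or $\mu\ge2$ raises $g$ by $2$, $2\alpha-4$ or $\alpha$, respectively. An edge between two components raises $g$ by $0$ if one of them is acyclic. Otherwise it raises $g$ by $2\alpha-6$, $\alpha-2$ or $2$, according as two, one or none of them has $\mu=1$. These increments only grow as edges are added, so $g$ is supermodular.

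Let $d_y(u,v)$ be the $y$-weight of the cuts separating $u$ from $v$. Consider
$$\min_{y\in Y_g}\ \sum_h \tfrac12 w(h)\operatorname{diam}_y(h)+\eta\sum_{\{u,v\}}d_y(u,v).\qquad\textbf{(Aux-Rel)}$$
By Lemma 2.1 we have $\alpha y^x\in Y_g$, so the value is at most $\alpha\,\mathrm{LP}+\alpha\eta|V|^2$.

Let $y$ be optimal. LP duality gives, for each $h$, a weighting $f_h\ge0$ of total $w(h)/2$ on pairs that attain the diameter of $h$, such that $y$ is a minimizer in Lemma 2.2 for $f=\eta+\sum_hf_h$. That minimum equals the value of Aux-Rel. The lower bound in the lemma's proof is therefore tight. By left-continuity in $s$, for every $s>0$:

$(*)$ *The cuts in the support of $y$ with capacity at least $s$ all split $\mathcal K_s$, and their total weight is $g(S/\mathcal K_s)$.*

So each cut in the support is a minimum cut for some pair. No two of them cross. To see this, suppose a minimum $uv$-cut crosses a minimum $u'v'$-cut. As $f>0$, any two opposite corners have smaller total capacity than the two cuts. If one of the cuts does not separate the other's pair, then some two opposite corners are a $uv$-cut and a $u'v'$-cut. Otherwise both are minimum $uv$-cuts, and $u,v$ lie in opposite corners. Either case contradicts minimality.

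The support is thus represented by a tree $T$ with the points placed at its nodes. An edge $e$ has length $y_e$, and its *load* $\lambda_e$ is the capacity of its cut. Subdivide $T$ so that all edges have the same length $1/R$, with $R$ an integer. Let $\Gamma$ be $T$ together with the links.

From now on tree edges have length 1 and links have length 0. We write $|Z|$ for the length of a subgraph $Z$. Let $\Gamma_s$ consist of the links and the tree edges of load at least $s$. Let $H_s$ be its 2-core, the largest subgraph of minimum degree at least two.

**Lemma 3.1.**

(a) *Every subgraph $Z$ of $\Gamma$ has $|Z|\ge R\,g(Z)$.*

(b) *$H_s$ contains all tree edges of $\Gamma_s$, and each of its components satisfies (a) with equality. The value of Aux-Rel is $\int g(H_s)\,ds$.*

(c) *Let $D$ be a nonempty set of tree edges at a node $p$, let $W_D$ be the set of points beyond them, and let $s=\max_{e\in D}\lambda_e$. If $H_s$ has an edge at $p$ outside $D$, then $f(\delta(W_D))\ge s$.*

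**Proof:** The components of a set $F$ of tree edges define a partition of $V$ that only cuts of $F$ split. This gives (a).

For the tree edges of $\Gamma_s$, this partition is coarser than $\mathcal K_s$. With $(*)$ we get $|\Gamma_s|\ge Rg(\Gamma_s)\ge Rg(S/\mathcal K_s)=|\Gamma_s|$. Since $g(H_s)=g(\Gamma_s)$, part (b) follows from (a).

For (c), split $p$ into two nodes, one of which takes the edges of $D$ and nothing else. If $f(\delta(W_D))<s$, the resulting partition is still coarser than $\mathcal K_s$, so the split does not decrease $g(\Gamma_s)$. But both new nodes meet edges of $H_s$. Hence they lie in one component, or in two components that both contain cycles. Identifying them then increases $g$ strictly, a contradiction. $\square$

### 3.2 Rounding scheme and analysis

A *marking* consists of a set $X$ of tree edges, called *cut edges*, and *heights* $\phi(p)\in\{0,\dots,R-1\}$ on the nodes. Heights differ by at most one across a tree edge, and both ends of a cut edge have height 0.

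A tree edge $pq$ is *bad at $p$* if $pq\notin X$, $\phi(q)\ge\phi(p)$ and $\phi(p)<R-1$. Every other edge at $p$, including every link, is *good at $p$*. If $b_H(p)$ edges of a subgraph $H$ are bad at $p$, the *excess* of $H$ is $\Xi(H)=\sum_p(b_H(p)-1)^+$.

Call the components of the graphs $H_s$ *members*. Any two members are nested or node-disjoint, and $\Gamma$ is the largest. The central lemma is the following.

**Lemma 3.2.** *$\Gamma$ has a marking such that, for every member $H$, the graph $H-X$ is a tree, every node of $H$ has a good edge in $H$, and $\Xi(H)\le(\mu(H)-2)^+$.*

> **Algorithm 1**
>
> 1. Solve Aux-Rel. If some $h$ has $\operatorname{diam}_y(h)\ge2$, delete $h$ and repeat.
> 2. Find a marking as in Lemma 3.2. Delete every hyperedge that has points on both sides of a cut edge.

The output is feasible because $\Gamma-X$ is a tree.

**Lemma 3.3.** *The second step costs at most the current value of Aux-Rel.*

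**Proof:** Let $h$ be deleted in this step, and let $L$ be the path in $T$ joining a pair in the support of $f_h$. Then $|L|<2R$. Suppose $L$ contains no cut edge.

Some point of $h$ lies beyond a cut edge, on a branch that leaves $L$ at a node $p$. Since $L$ attains the diameter, that point is no farther from $p$ than either end of $L$ is. So $\phi(p)$ is less than the distance from $p$ to each end, and in particular $\phi(p)<R-1$. Move along $L$ to a lower neighbor for as long as possible. These inequalities persist, so we stop at an inner node where both edges of $L$ are bad.

Now let $D\neq\emptyset$ be the set of bad edges at a node. Lemma 3.2 supplies the hypothesis of Lemma 3.1(c). So the pairs whose paths use two edges of $D$ have total $f$-weight
$$\tfrac12\Bigl(\sum_{e\in D}\lambda_e-f(\delta(W_D))\Bigr)\le\tfrac12\Bigl(\sum_{e\in D}\lambda_e-\max_{e\in D}\lambda_e\Bigr)=\tfrac12\int(|D\cap H_s|-1)^+\,ds .$$
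The pairs whose paths contain a cut edge have weight at most $\sum_{e\in X}\lambda_e=\int\mu(H_s)\,ds$. Each $f_h$ has total $w(h)/2$, so the cost is at most
$$\int\bigl(2\mu(H_s)+\Xi(H_s)\bigr)\,ds\le\int g(H_s)\,ds.\qquad\square$$

### 3.3 Second step of rounding

We prove Lemma 3.2 by induction on members. A member that is a cycle is marked together with the next larger member, in the following form. (If $\Gamma$ itself is a cycle, any marking of this form will do.)

Removing the links breaks a cycle into paths. Draw each path on its own line, with its nodes at consecutive integers. Put a *marker* half a unit beyond each end, and one at the midpoint of a single cut edge of the cycle. A node's height is its distance to the nearest marker on its line, minus $\frac12$, capped at $R-1$. Every node then has a good edge, so the excess is 0. This remains true if end markers move outward by whole units.

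Let $H$ be a member that is not a cycle. Its *children* are the maximal members properly inside it. Children that are not cycles are already marked. We write $\psi$ for heights on children. Until the last step, assume that $H$ has a child. We use the following terms.

- An edge of $H$ is *new* if it lies in no child.
- A *piece* is a component of a child minus its links.
- A *tree* is a component of $H$ minus its links that contains an edge or a piece. We write $d$ for distance within a tree, and set $d=\infty$ between different trees.
- A *bundle* is a component formed by new links. Its nodes that lie in trees are its *ports*.

Bundles are acyclic by Lemma 3.1(a). As $H$ has minimum degree two, every bundle has at least two ports, and every leaf of a tree is a port or lies in a piece. If there are $n$ children, $M$ pieces, $c$ trees, $k$ bundles and $N$ ports, then
$$\mu(H)=\sum_{\text{children }K}\mu(K)+M+N-n-c-k+1.\tag{1}$$

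Form $H^*$ by contracting each child to a vertex. Give that vertex weight $\omega=(\alpha-2)R>R$ if the child is a cycle, and weight $2R$ otherwise. All other vertices have weight 0. By Lemma 3.1(a) and (b), every connected subgraph $Z$ of $H^*$ satisfies
$$\operatorname{wt}(Z)-|Z|\le 2R-\alpha R\,\mu(Z).\tag{2}$$

#### Step 1: the frame

Put two trees in the same *group* if they contain pieces of one child, and take the transitive closure. Let $\gamma$ be the number of groups. Run depth-first search on the bipartite graph of groups and bundles, starting at a group with a piece. A bundle is *kept* if it is the parent of a group. At most $\gamma-1$ bundles are kept.

The *frame* initially consists of the children, the kept bundles, and, in each tree, the smallest subtree containing its pieces and its ports of kept bundles. It is connected.

While some bundle outside the frame has a port on the frame, call that port *spare*. Add the bundle to the frame, and extend the subtrees to its other ports. The bundles left at the end are *free*.

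Root each tree at a node of the frame, choosing a node of a piece if there is one. List the trees in the order in which their groups were discovered. Order the ports by tree, then by depth, then from left to right in a fixed plane drawing.

#### Step 2: initial heights on the cycles

A *contact* is a nonempty non-backtracking walk of new edges whose ends are child nodes.

**Claim 3.4.** *The cycles' cut edges can be chosen so that every contact from $p$ to $q$ has length greater than $\psi(p)+\psi(q)$.*

**Proof:** The *value* of a walk in $H^*$ is the weight of its vertices, counted with multiplicity, minus its length. Every non-backtracking walk has value at most $2R$. For a path this is (2). Otherwise, the edges up to the first repeated vertex form a subgraph with one cycle. By (2), dropping them increases the value, and we use induction. This settles contacts with no end on a cycle child.

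For a node $p$ of a cycle child, consider the non-backtracking walks that are empty or start with a new edge at $p$. Let $A(p)$ be their largest value, not counting the starting vertex. Let $A'(p)$ be the maximum of $A$ over the other nodes of the cycle. Joining two walks gives $A(p)+A'(p)+\omega\le2R$. Put
$$\rho(p)=\tfrac12\bigl(\omega+A'(p)-A(p)\bigr).$$
Then $0<\omega-R\le\rho(p)\le R-A(p)$. Also $\rho(p)+\rho(p')\ge\omega$ for distinct nodes of one cycle.

Take a contact of length $\ell$ from $p$ to $q$. If $q$ lies in a child that is not a cycle, then $A(p)\ge2R-\ell$, so $\rho(p)+R\le\ell$. If $q$ lies on a cycle child, then $A(p)\ge\omega+A'(q)-\ell$ and $A(q)\ge\omega+A'(p)-\ell$, so $\rho(p)+\rho(q)\le\ell$. It therefore suffices to achieve $\psi<\rho$ on each cycle.

This is automatic at $p$ unless both ends of its piece are at distance at least $\lceil\rho(p)\rceil$. In that case it is enough that the cut edge lie in the interval of $2\lceil\rho(p)\rceil$ edges centered at $p$. Two such intervals have total length at least $2\omega>2R$, and the cycle has length $2R$, so they share an edge. Hence all these intervals lie in one piece and have a common edge. $\square$

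A node $q$ is *covered* if $d(p,q)\le\psi(p)$ for some child node $p$. A tree edge is *covered* if this inequality is strict for one of its ends. By Claim 3.4, the covered new edges form disjoint subtrees hanging from single child nodes, and each bundle has at most one covered port. So the covered new edges and the new links form a forest in $H^*$.

#### Step 3: cuts in the frame

A piece of a cycle is *attached* if it meets a new tree edge of the frame or contains a non-spare port.

If a cycle $C$ has no attached piece, then the frame equals $C$. In that case take any bundle and its port $b$ nearest to $C$. List the tree of $b$ first, and root it at the node of $C$ nearest to $b$. By (2), no other port of the bundle is within distance $R-1$ of $C$. So the bundle's last port is never covered, and it will not become spare in Step 5. We treat the first edge from $C$ toward that port as a frame edge when choosing centers and targets below.

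Choose a *center* piece in each child. A cycle with no non-spare port is called *moving*. Its center is an attached piece, chosen without the cut edge if possible. All other centers are arbitrary.

Take the tree edges of the frame, with each piece contracted. One at a time, identify each non-center piece $J$ with its center. If this closes a cycle, the cycle leaves $J$ at some node $p$ along a tree path to another piece. Cut the edge of this path whose nearer end is at distance $\psi(p)$ from $p$. By Claim 3.4 this edge exists and is not covered. The number of components drops from $c$ to $\gamma$, so we make $M-n-c+\gamma$ cuts.

The frame remains connected after these cuts. Since covered new edges and new links form a forest in $H^*$, we can extend the cuts to a set $Q$ of uncovered new tree edges whose removal turns the frame, with children contracted, into a tree.

Call a new tree edge at a child node $p$ *forced* if it starts a path either to a child node $q$ with $\psi(p)=\psi(q)+d(p,q)$, or across a cut edge whose nearer end is at distance $\psi(p)$. A forced edge is good at $p$ in every marking that extends $\psi$. We have just produced $M-n-c+\gamma$ forced edges, on distinct non-center pieces.

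#### Step 4: moving the cycles

The *target* of a moving cycle is the node of its center nearest to the root. If the center contains the root, the target is instead any node of the center that meets a new tree edge of the frame.

Suppose the target has a bad edge in its cycle. Then its nearest marker is unique, and a *move* shifts that marker one unit away from the target. If the marker belongs to the cut edge and would leave the piece, the cut passes to the next tree edge around the cycle, and the end marker takes over.

A move raises the target's height by one and changes every height by at most one. (If the cut passes to the other end of the same piece, that piece has length at least $2R$, so the new cut is too far away to affect the target.) Apart from the center, a move can affect only an unattached piece, which is the only piece in its tree.

A *state* specifies the number of moves made by each moving cycle. It is *legal* if:

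- **(L1)** $|\psi(p)-\psi(q)|\le d(p,q)$ for all child nodes $p,q$;
- **(L2)** no edge of $Q$ is covered;
- **(L3)** no free bundle has two covered ports.

The initial state is legal. Order the moving cycles so that, in each tree, a center precedes all centers below it. Fix the lexicographically largest legal state.

If a free bundle has a covered port in this state, call that port spare and *cut at* each of its other ports. To cut at a port is to cut the edge to its parent.

**Claim 3.5.** *On the centers and unattached pieces of the moving cycles we can select as many savings as there are moving cycles. A saving is either a forced edge, or a target with no bad cycle edge on a cycle where nothing else is selected.*

**Proof:** Take the first moving cycle not yet accounted for, and call it the *leader*. If it has no move left, select its target. Otherwise try a move and propagate it downward, as follows.

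Suppose a center has changed. Let $q$ be the top node of a piece whose path upward first meets another piece at a node $p$ of this center. If (L1) now fails for $p,q$, then it was tight before.

- If $\psi(p)$ fell, then $\psi(q)\ge d(p,q)$, which exceeds the initial height of $q$. So $q$ is a target, and we undo one move of its cycle.
- If $\psi(p)$ rose and $q$ is a target whose cycle has a move left, we make that move.

Call either action a *push*. In the fixed state, each push comes with a forced edge: at $q$ in the first case, and at $p$ in the second.

The resulting state is lexicographically larger, hence illegal. We show that the fixed state has a forced edge at some node whose height rose.

Suppose first that (L1) fails. Then it fails for the ends of a path of new tree edges with no inner child node. If this path runs straight up, then either its lower end is the leader's target, or its upper end rose and no push was possible. Both cases give the forced edge.

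Otherwise the path joins the top nodes $q,q'$ of two pieces that hang below the same node $p$. If one of them is the leader's target, we are done. If not, exactly one of them, say $q$, was pushed. Adding the two tight inequalities gives
$$|\psi(p)-\psi(q')|=d(p,q)+d(q,q')>d(p,q')$$
in the fixed state, which is impossible.

Suppose next that (L1) holds. Anything newly covered is then covered, along new edges, from a child node whose height rose. If (L2) fails, this gives a forced edge.

If (L3) fails, the two ports cannot both be newly covered. Otherwise the $j$ changed cycles, the $j-1$ paths of the pushes, the two paths to the ports, and the bundle would form a connected subgraph of $H^*$ with a cycle and length less than $(j+1)R$. This contradicts (2). So one of the ports is spare and we have cut at the other, which again gives a forced edge.

Now take the chain of pushes from the leader to the cycle that carries this edge. Select the edge, together with the forced edges of those pushes. They are distinct, since two selections on one cycle lie at a node that fell and a node that rose. This accounts for all cycles of the chain.

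A later chain starts at an unaccounted center and runs downward. It cannot meet an earlier chain, because that chain would have had to pass through its leader. $\square$

#### Step 5: the remaining bundles

In each free bundle without a covered port, call the first port spare, and cut at every port after the second. Let $T_0$ consist, in each tree, of the smallest subtree containing its part of the frame and its non-spare ports. All forced edges selected above lie in $T_0$, and every target meets a new edge of $T_0$.

A tree without pieces contains at least two non-spare ports. One belongs to its parent bundle. If the frame has an edge in the tree, we are done. Otherwise the tree has no groups below it in the search, and its other ports belong to free bundles. The last port of such a bundle lies in this tree and is not spare.

For the current set of cut edges, define
$$\phi(q)=\min\Bigl\{R-1,\ \min_{p\text{ an end of a cut edge}}d(p,q),\ \min_{p\text{ an end of a child's link}}\bigl(\psi(p)+d(p,q)\bigr)\Bigr\}.\tag{3}$$
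On children $\phi=\psi$. Legality gives $\phi\ge\psi$, and following good edges gives $\phi\le\psi$. Cutting at further uncovered ports preserves this.

Start with $T'=T_0$. Process the free bundles without a covered port in the order of their second ports. Let $b$ be the spare port, $a$ the second port, and $q$ the node of $T'$ nearest to $b$.

- If $d(q,b)\le\phi(q)$, call $b$ *short* and cut at $a$.
- Otherwise add the path from $q$ to $b$ to $T'$, and cut its edge whose upper end is at distance $\phi(q)$ from $q$. This does not change $\phi$ on the old $T'$, and the first edge of the path is good at $q$.

Neither outcome is disturbed later. Suppose we later cut at a port $a'$ in the tree of $b$. Then $b,a,a'$ come in this order, so $a'$ is at least as deep as $b$. In the second outcome $\phi(q)<d(q,b)$, so $\phi(q)$ does not change. In the first outcome, $\phi(q)$ could drop below $d(q,b)$ only if $a'$ had the same depth as $b$ and lay below $q$. Then $a$ would too, and $d(a,b)\le2(R-1)$. With the bundle this would give a cycle shorter than $2R$, contrary to Lemma 3.1(a).

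At the end, use (3) as the height on $T'$. On the subtrees hanging from $T'$, let the height fall by one along each edge. Their leaves are short or covered spare ports, so the heights stay non-negative. Each of their nodes has at most one bad edge and at least one good edge. Nodes in no tree meet only links and may have any height.

*The graph $H-X$ is a tree.* A free bundle with $j$ ports accounts for $j-1$ cuts, so there are $\mu(H)$ cuts in all. It remains to check connectivity. The part just below a cut outside the frame contains the port for which that cut was made. So it suffices to connect each free bundle to the frame.

A covered port is connected to the frame directly. For any other bundle, walk upward from $b$ if it is short, and from $a$ otherwise. We reach the frame, or a cut at an earlier non-spare port, or a cut on a previously added path. In the last two cases we are connected to a bundle that has a covered port or was processed earlier, and induction applies.

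#### Step 6: counting the excess

The *original* edges at a node of $T'$ are those it had when it entered $T'$. All its other edges are good at it.

A node outside the children with height below $R-1$ has a good original edge. If no path was ever added at the node, this follows from (3). Otherwise its height was already final, and attained along an original edge, when the first path was added there.

So a node of $T_0$ outside the children contributes at most $(\deg_{T_0}-2)^+$ to the excess. A child node contributes at most its old share plus the number of new edges of $T_0$ at it. Nodes outside $T_0$ contribute nothing. In a tree with $m$ pieces, these new terms sum to $2m-2$ plus the number of leaves of $T_0$ outside the pieces. These leaves are non-spare ports, and at least $k-\gamma+1$ ports are spare.

We save $M-n-c+\gamma$ from Step 3. We also save one for each cycle child, either by Claim 3.5 or because it contains a non-spare port. Together with the induction hypothesis, every child $K$ thus contributes at most $\mu(K)-2$. By (1),
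$$\Xi(H)\le\sum_K(\mu(K)-2)+2M-2c+(N-k+\gamma-1)-(M-n-c+\gamma)=\mu(H)-2 .$$

#### Step 7: members without children

A *theta* is a union of three internally disjoint paths between two nodes. Contract the tree edges of $H$. A subgraph of the result lifts to $H$ by joining the ends of its links within each tree by the smallest subtree.

Suppose the contracted graph contains no theta, and no two of its cycles have lifts that share an edge. The lifted cycles are then edge-disjoint and generate the cycle space, so they are the only cycles of $H$. Hence some cycle $C$ meets the rest of $H$ in a single node. Treat $C$ as a child.

The cycle $C$ may be longer than $2R$, but every contact contains a cycle and so has length at least $2R$. This gives Claim 3.4 for any cut edge. It also shows that no bundle has two ports within distance $R-1$ of $C$, which replaces the uses of (2) in Steps 3 and 4.

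In all other cases $H$ contains a theta $K$ that meets each tree in a connected subgraph. Let $p,p'$ be its branch nodes. Treat $K$ as a child with $\psi(q)=(R-1-d(p,q))^+$. The covered edges and the links form a forest, since every cycle has length at least $2R$. In particular, (L3) holds and at least two paths of $K$ have uncovered tree edges. On each of two such paths, cut the first uncovered tree edge from $p'$.

Run Steps 1, 3 and 5, allowing $Q$ to contain further uncovered edges of $K$. No identification in Step 3 closes a cycle, and (3) gives $\phi\ge\psi$ on $K$. So $\phi(p)=R-1$. From $p'$, each chosen path starts with a link or a cut edge, or it descends with $\psi$ until it reaches one. Thus $p'$ has at most one bad edge in $K$.

Every other node of $K$ has a link or a good original edge. Hence each node of $K$ contributes at most the number of new edges of $T_0$ at it, and Step 6 applies with $\mu(K)-2=0$. This proves Lemma 3.2. $\square$

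### 3.4 Completing the proof

**Proof of Theorem 1.1 for Subset-FVS:** Each deletion in the first step of Algorithm 1 lowers the value of Aux-Rel by at least its weight. With Lemma 3.3, the output weighs at most $\alpha\,\mathrm{LP}+\alpha\eta|V|^2$. Letting $\alpha\to3$ and $\eta\to0$ shows that the gap is at most 3.

For the algorithm, assume $\varepsilon\le1$. If $\mathrm{LP}=0$, delete the hyperedges of weight zero, which is feasible by the gap bound. Otherwise take $\alpha=3+\varepsilon/2$ and $\eta=\varepsilon\,\mathrm{LP}/(8|V|^2)$.

Lemma 2.2 is a separation oracle for the dual of Aux-Rel. The ellipsoid method therefore finds optimal primal and dual solutions of polynomial size [9, Section 6.5]. So $R$ has polynomially many bits, and we keep the subdivision implicit. The values $A(p)$ are needed only at ends of new edges, and they solve longest-walk problems with no positive cycle. Apart from Step 4, the rest uses only graph searches and distances among polynomially many nodes.

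For Step 4, put two moving centers in one *cluster* if a path of new tree edges of length less than $R$ joins them, and take the transitive closure. By (2), a cluster has fewer than $1/(\alpha-3)=2/\varepsilon$ centers. Pushes stay within a cluster. So Claim 3.5 needs only a legal state that no single cluster can improve lexicographically.

The heights are piecewise linear in the numbers of moves. Hence each cluster has a fixed arrangement of polynomially many hyperplanes, in constant dimension, whose faces determine its part of (L1) and the ports and edges of $Q$ that it covers. Compute the lexicographically largest integer point of each face; integer programming in fixed dimension takes polynomial time [12].

Start from the initial state. Replace a cluster's vector by a larger one from its list whenever the result is legal. This ends after polynomially many replacements, in a state of the required kind. $\square$

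**Concluding remarks:** We do not know whether the bound 3 is tight for Link-Rel, or whether Subset-FVS has a 2-approximation. The loss beyond a factor of 2 comes from the excess, that is, from hyperedges hit away from their longest paths. Step 4 is the only part of the algorithm whose running time requires $\varepsilon$ to be fixed.
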